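# Lyapunov-Net on Unstable Systems: A Dimension Law for the Minimal Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the training risk of a Lyapunov-Net can be when the system has no Lyapunov function. For every $C^1$ vector field, the infimum over all networks is given by a projection onto the invariant densities. It is zero whenever the flow contracts volume, whether or not the flow is stable. Instability then shows in the rate at which the risk decays as the Lipschitz bound $\Lambda$ of the network grows. We bound this rate for general systems. For hyperbolic dynamics in dimension $d\le3$, and conformal hyperbolic dynamics in any dimension, we prove that the minimal risk is $\Lambda^{-(d-s_*)+o(1)}$, where $s_*$ is the supremum of the dimensions of the invariant measures. For volume-contracting polynomial systems, such as the Lorenz system, risk $\varepsilon$ is reached with polylogarithmically many parameters.

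## I. INTRODUCTION

A Lyapunov function proves that an equilibrium of $x'=f(x)$ is stable without solving the equation. Grid-based constructions become infeasible as the dimension grows. Such functions are therefore often sought among neural networks, by minimizing an averaged violation of the Lyapunov inequalities [2], [3].

Gaby, Zhang and Ye [1] gave this approach a particularly simple form. Their *Lyapunov-Net*
$$V_\theta(x)=|\phi_\theta(x)-\phi_\theta(0)|+\alpha\|x\| \tag{1}$$
is positive definite for every network $\phi_\theta$. Training then involves only one term, the risk
$$\ell(V)=\frac1{|\Omega|}\int_\Omega\big(DV(x)\cdot f(x)+\gamma\|x\|\big)_+^2\,dx. \tag{2}$$
Here $\Omega=[-1,1]^d$, and $\alpha,\gamma>0$ are fixed. The theory in [1] assumes that a Lyapunov function exists, and it bounds the weights in order to control Lipschitz constants. The experiments stop when the empirical risk falls below a tolerance.

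A user, however, does not know in advance that the system is stable. *How small can the risk be when no Lyapunov function exists, and what does it then measure?* We study
$$R(\Lambda)=\inf\{\ell(V_\theta):\ \phi_\theta\text{ is }\Lambda\text{-Lipschitz on }\Omega\},\qquad R(\infty)=\lim_{\Lambda\to\infty}R(\Lambda),$$
where networks of every size are allowed. Our contributions are the following.

- We compute $R(\infty)$ for every $C^1$ system (Theorem 1). It is positive exactly when the flow has an invariant probability density in $L^2(\Omega)$.
- We bound $R(\Lambda)$ from below by the correlation dimension of invariant measures, and from above by the Lyapunov dimension (Theorem 2).
- Our main result gives the exact exponent for hyperbolic dynamics, under a conformality condition that is automatic for $d\le3$ (Theorem 3). It is determined by the dimensions of the invariant *measures*, and it can differ from the codimension of the recurrent *set*.
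- For volume-contracting polynomial systems, we construct networks of size $(\log(1/\varepsilon))^{O(1)}$ with risk at most $\varepsilon$ (Theorem 4).

Section II discusses earlier work. Section III contains the results and their proofs, Section IV works out examples, and Section V concludes.

## II. RELATED WORK

*a) Neural Lyapunov functions and approximate certificates.* The Lyapunov risk of Chang, Roohi and Gao [2] vanishes at $V=0$, so its infimum carries no information. Grüne [3] adds penalties for upper and lower bounds on $V$. In (1)–(2), positivity is built in and the decay margin is prescribed, which makes the infimum a meaningful quantity. Approximation theorems for neural Lyapunov functions, including the recent one of Liu [4], assume stability.

In the other direction, Liu, Liberzon and Zharnitsky [5], Boffi et al. [6], and Koochakzadeh and Makin [7] deduce approximate stability from a small violation set. These arguments use a Lipschitz bound on $DV\cdot f$, and they do not determine the risk attainable for a given unstable system. Our lower bound uses only the Lipschitz constant of $V$. This matters for (1), whose gradient generally jumps where $\phi_\theta-\phi_\theta(0)$ changes sign. Mukherjee et al. [8] show that neural PDE solvers can have vanishing training error through overfitting. The phenomenon studied here concerns the exact integral (2), so more samples do not remove it.

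*b) Invariant measures and dimension.* Duality between pointwise Lyapunov-type inequalities and invariant measures is well known; see [9]. Several of our tools are also classical.

- Theorem 1 uses the orthogonal decomposition behind the mean ergodic theorem.
- Lemma 2 is a commutator estimate in the spirit of DiPerna and Lions [10].
- Lemma 3 adapts the construction of Lipschitz Lyapunov functions from the total defect of pseudo-orbits, as in Fathi and Pageault [11].
- The covering in Theorem 2 follows Douady and Oesterlé [12] and Hunt [13].

The expression for dimension in Theorem 3 is Young's formula [14], studied for conformal flows by Barreira and Wolf [15]. McCluskey and Manning [16] showed that a horseshoe need not carry a measure of full dimension. To our knowledge, these dimensions have not previously been related to the optimal violation of a Lyapunov inequality. The main new step is Lemma 5.

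## III. PROPOSED ANALYSIS

**Assumption 1.** The field $f\in C^1(\mathbb R^d;\mathbb R^d)$ has compact support, is $L$-Lipschitz, and satisfies $f(0)=0$.

This is assumed throughout. Compact support is no restriction, since $f$ can be cut off away from $\Omega$. Let $\Phi_t$ be the flow, and let $K$ be the set of points whose whole orbit lies in $\Omega$. An *invariant measure* is a flow-invariant Borel probability measure on $K$.

As in [1], networks use the RePU activation $t\mapsto t_+^2$. They compute sums and products, hence all polynomials, exactly [17]. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm in $L^2$ of the uniform probability on $\Omega$. Put
$$g=D(\alpha\|x\|)\cdot f+\gamma\|x\|,\qquad G=\sqrt d\,(\alpha L+\gamma),$$
so that $|g|\le G$ on $\Omega$. Constants $C,c>0$ may change from line to line.

### A. The minimal risk and its limit

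**Lemma 1.** *For $\Lambda>0$, $R(\Lambda)$ is the infimum of $\|(DW\cdot f+g)_+\|_2^2$ over all $\Lambda$-Lipschitz $W:\Omega\to[0,\infty)$ with $W(0)=0$.*

*Proof.* Each admissible network gives such a function, $W=|\phi_\theta-\phi_\theta(0)|$.

For the converse, note that the risk is continuous under bounded a.e. convergence of gradients. Extend $W$ to $\mathbb R^d$ by nearest-point projection. Replace it by $(1-\eta)(W-\eta)_+$, which vanishes near $0$. Then mollify and add a small multiple of $\|x\|^2$. These steps change the risk arbitrarily little. We may thus assume that $W$ is smooth, vanishes only at $0$, and has $\max_\Omega\|DW\|<\Lambda$.

Take polynomials $p_n\to W$ in $C^1(\Omega)$. They are admissible networks for large $n$. At each $x\ne0$ we eventually have $p_n(x)>p_n(0)$, so $D|p_n-p_n(0)|(x)\to DW(x)$. ∎

Let $\mathcal I$ be the space of $\rho\in L^2(\Omega)$ for which the signed measure $\rho\,dx$, extended by zero, is flow-invariant. Since $\frac d{dt}(U\circ\Phi_t)=D(U\circ\Phi_t)\cdot f$,
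$$\mathcal I=\{DU\cdot f:\ U\in C^1(\mathbb R^d)\}^\perp. \tag{3}$$

**Theorem 1.** *Let $\rho_*$ be the orthogonal projection of $x\mapsto\|x\|$ onto $\mathcal I$. Then*
$$R(\infty)=\gamma^2\|\rho_*\|_2^2 .$$
*In particular, $R(\infty)>0$ if and only if some invariant measure has a density in $L^2$. If $\operatorname{div}f$ has no zero in $\Omega$, then $R(\infty)=0$.*

*Proof.* The total variation of an invariant signed measure is invariant, so $|\rho_*|\in\mathcal I$. This function is at least as close to $\|x\|$ as $\rho_*$ is, and therefore $\rho_*\ge0$.

By (3) and mollification, $DV\cdot f\perp\mathcal I$ for every Lipschitz $V$. Hence
$$\sqrt{\ell(V)}\,\|\rho_*\|_2\ge\langle DV\cdot f+\gamma\|x\|,\rho_*\rangle=\gamma\|\rho_*\|_2^2,$$
which is the lower bound.

For the same reason, $g-\gamma\rho_*\perp\mathcal I$. By (3), we can choose $U\in C^1$ with $DU\cdot f+g$ arbitrarily close to $\gamma\rho_*$ in $L^2$. Add a constant so that $U\ge0$ on $\Omega$, and put $W=\min(U,\Lambda\|x\|)$. The set where $W\neq U$ lies in the ball of radius $\max_\Omega U/\Lambda$. On that set, $|DW\cdot f|\le L\max_\Omega U$. Thus $DW\cdot f\to DU\cdot f$ in $L^2$ as $\Lambda\to\infty$, and Lemma 1 gives the upper bound.

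If $\rho_*\ne0$, a multiple of it is an invariant probability density. Conversely, such a density has positive inner product with $\|x\|$, so $\rho_*\ne0$. Finally, if $\operatorname{div}f$ has no zero in $\Omega$, Liouville's formula and $\Phi_1K=K$ force $|K|=0$. ∎

### B. Decay of the risk for general systems

For an invariant measure $\mu$, the correlation integral and the lower correlation dimension are
$$C_\mu(r)=(\mu\times\mu)\{\|x-y\|\le r\},\qquad \dim_2\mu=\liminf_{r\to0}\frac{\log C_\mu(r)}{\log r}.$$
Let $s_*=\sup_\mu\dim_2\mu$, and put $M=2\sqrt d\,(\gamma+L(\Lambda+\alpha))$.

**Lemma 2.** *(a) Let $\mu$ be an invariant measure with $m=\int\|x\|\,d\mu>0$, and let $\varepsilon=\gamma m/(2M)$. Then*
$$R(\Lambda)\ge\Big(\frac{\gamma m}2\Big)^2\frac{\varepsilon^d}{C_\mu(3\sqrt d\,\varepsilon)}.$$
*(b) If the origin is hyperbolic and is not a sink, then $R(\Lambda)\ge\Lambda^{-d-o(1)}$.*

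*Proof.* Let $V=V_\theta$ be admissible, and let $e=(DV\cdot f+\gamma\|x\|)_+$. For $0<\varepsilon\le1/4$ and $Z$ uniform on $\Omega$, put
$$Y_x=(1-\varepsilon)x+\varepsilon Z,\qquad \tilde V(x)=(1-\varepsilon)^{-1}\,\mathbb E\,V(Y_x).$$
Then $\tilde V$ is $C^1$ and $D\tilde V(x)=\mathbb E\,DV(Y_x)$. For $x\in\Omega$ we have $Y_x\in\Omega$ and $\|Y_x-x\|\le2\sqrt d\,\varepsilon$. Therefore
$$D\tilde V(x)\cdot f(x)\le-\gamma\|x\|+M\varepsilon+\mathbb E\,e(Y_x). \tag{4}$$

(a) The stated $\varepsilon$ is at most $1/4$. The left side of (4) has $\mu$-integral zero. Thus $\gamma m/2\le\langle e,\rho\rangle$, where
$$\rho(y)=\varepsilon^{-d}\mu\{x:\ \|y-(1-\varepsilon)x\|_\infty\le\varepsilon\}.$$
The cubes supporting $Y_x$ and $Y_{x'}$ have relative volume $\varepsilon^d$. They intersect only if $\|x-x'\|\le3\sqrt d\,\varepsilon$. Hence $\|\rho\|_2^2\le\varepsilon^{-d}C_\mu(3\sqrt d\,\varepsilon)$, and Cauchy–Schwarz gives the claim.

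(b) Take $x_0\neq0$ on the local unstable manifold, with backward orbit in $\Omega$. Choose $T=C\log\Lambda$ so that $\|\Phi_{-T}x_0\|\le\Lambda^{-2}$, and let $\varepsilon=1/(\Lambda T^2)$. Then $\tilde V(\Phi_{-T}x_0)=o(1)$, while $\tilde V(x_0)\ge\alpha\|x_0\|$ by Jensen's inequality. Also $\mathbb E\,e(Y_x)\le\varepsilon^{-d/2}\sqrt{\ell(V)}$. Integrating (4) along the orbit gives
$$\alpha\|x_0\|-o(1)\le T\varepsilon^{-d/2}\sqrt{\ell(V)},$$
as required. ∎

For upper bounds, we concentrate all the increase of $V$ on a small set that no approximate trajectory can avoid.

**Definition 1.** A *path* is a Lipschitz curve $\xi:[0,T]\to\Omega$. Its *defect* is $\Delta(\xi)=\int_0^T\|\xi'-f(\xi)\|\,dt$. For $T\ge1$, a closed set $S$ is *$(\varepsilon,T)$-blocking* if every path of duration $T$ and defect at most $\varepsilon$ spends total time at least $1$ in $S$.

**Lemma 3.** *If $S$ is $(\varepsilon,T)$-blocking, then $R(GT/\varepsilon)\le CT^2(|S|+\varepsilon^d)$.*

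*Consequently, suppose that $s\ge0$ and that for all small $\varepsilon$ there is an $(\varepsilon,O(\log\frac1\varepsilon))$-blocking set of volume $O(\varepsilon^{d-s})$. Then $R(\Lambda)\le\Lambda^{-(d-s)+o(1)}$.*

*Proof.* Define
$$U(x)=\sup_\xi\Big\{\int_0^t\big(1-T\mathbf 1_S(\xi(u))\big)\,du-\frac T\varepsilon\Delta(\xi)\Big\},$$
where $\xi$ ranges over paths of every duration $t\ge0$ starting at $x$.

Cut a path into pieces of duration $T$ and a shorter remainder. Each full piece either has defect greater than $\varepsilon$ or spends time at least $1$ in $S$. In both cases it contributes at most $0$. Hence $0\le U\le T$.

Prefixing a straight segment, traversed arbitrarily fast, shows that $U$ is $(T/\varepsilon)$-Lipschitz. Prefixing a short piece of a true orbit shows that $DU\cdot f\le-1+T\mathbf 1_S$ a.e.

Now put $W=G\min(U,T\|x\|/\varepsilon)$. It equals $GU$ outside the ball $B(0;\varepsilon)$. So $(DW\cdot f+g)_+$ vanishes a.e. outside $S\cup B(0;\varepsilon)$, and it is at most $CT$ on that set. Lemma 1 gives the first claim. For the second, take $\varepsilon=(\log\Lambda)^2/\Lambda$ and use that $R$ is nonincreasing. ∎

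An *$\varepsilon$-chain* is a sequence with $\|x_{k+1}-\Phi_1x_k\|\le\varepsilon$. The *chain recurrent set* $\mathcal C$ consists of the points that lie on a closed $\varepsilon$-chain in $K$ for every $\varepsilon>0$. By Gronwall's inequality, every path satisfies
$$\|\xi(t+u)-\Phi_u\xi(t)\|\le e^{L|u|}\Delta(\xi). \tag{5}$$

**Lemma 4.** *Let $\mathcal U$ be open.*

*(a) If $K\subset\mathcal U$, there is $t_0$ such that every path of sufficiently small defect lies in $\mathcal U$ for $t_0\le t\le T-t_0$.*

*(b) If $\mathcal C\subset\mathcal U$, there is $N_0$ such that every path of sufficiently small defect lies outside $\mathcal U$ at no more than $N_0$ integer times.*

*The constants and the smallness thresholds do not depend on the duration $T$.*

*Proof.* If (a) fails, there are paths with defects tending to $0$ and points $\xi_j(t_j)\notin\mathcal U$ with $t_j,\,T_j-t_j\to\infty$. By (5), any limit of these points has its whole orbit in $\Omega$. This contradicts $K\subset\mathcal U$.

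If (b) fails, take paths $\xi_j$ with defects tending to $0$ that are outside $\mathcal U$ at $3j$ integer times. Among the middle $j$ of these times, there are two, $k<k'$, with $\|\xi_j(k)-\xi_j(k')\|\to0$. By (a), the points $\xi_j(k),\dots,\xi_j(k')$ are uniformly within $o(1)$ of $K$. Moving them to $K$ gives closed $o(1)$-chains. So any limit of the points $\xi_j(k)$ lies in $\mathcal C\setminus\mathcal U$, a contradiction. ∎

For a matrix with singular values $\sigma_1\ge\dots\ge\sigma_d$, and for $k<s\le k+1\le d$, let $\omega_s=\sigma_1\cdots\sigma_k\sigma_{k+1}^{s-k}$. This function is submultiplicative. The *Lyapunov dimension* $s_L$ is the infimum of those $s\in(0,d]$ for which $\max_K\omega_s(D\Phi_\tau)<1$ for some $\tau>0$. If there is no such $s$, set $s_L=d$.

**Theorem 2.** *As $\Lambda\to\infty$, we have $R(\Lambda)\le\Lambda^{-(d-s_L)+o(1)}$. If there is an invariant measure other than the point mass at $0$, then also $R(\Lambda)\ge\Lambda^{-(d-s_*)-o(1)}$.*

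*Proof.* The lower bound follows from Lemma 2(a). The upper bound is trivial if $s_L=d$.

Otherwise, take $s$ and $\tau$ as in the definition of $s_L$, with $k<s\le k+1$. Replace $\tau$ by a large multiple, so that $\tau\ge1$ and $F=\Phi_\tau$ satisfies $\omega_s(DF)\le(7\sqrt d)^{-d}$ on a bounded open set $\mathcal U\supset K$. All singular values of $DF$ are at least $\kappa=e^{-L\tau}$. Choose $r_0$ such that
$$\|F(y)-F(x)-DF(x)(y-x)\|\le\kappa\|y-x\|\qquad(x\in\mathcal U,\ \|y-x\|\le r_0).$$

A *cell of size* $r\le r_0$ is a nonempty set $Q\subset\mathcal U$ of diameter at most $r$. Pick $x\in Q$, let $\sigma_i$ be the singular values of $DF(x)$, and put $\sigma=\sigma_{k+1}$. Since $\sigma^s\le\omega_s$, we have $\kappa\le\sigma\le1/2$.

The closed $\kappa r$-neighborhood of $F(Q)$ lies in a box with sides $6\sigma_ir$. Cover this box by at most $(7\sqrt d)^d\sigma_1\cdots\sigma_k/\sigma^k$ cubes of diameter $\sigma r$. Their nonempty intersections with $\mathcal U$ are the *children* of $Q$, and have size $\sigma r$. The $s$-th powers of their sizes sum to at most $r^s$.

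Start from a finite cover of $\mathcal U$ by cells of size $r_0$. Generate children repeatedly, stopping at cells of size less than $\varepsilon/\kappa^2$. There are $O(\log\frac1\varepsilon)$ generations. Terminal cells have size at least $\varepsilon/\kappa$, so there are $O(\varepsilon^{-s})$ of them. The closure $S$ of their union has volume $O(\varepsilon^{d-s})$.

Let $\xi$ have defect at most $\varepsilon$ and duration $C\log\frac1\varepsilon$, with $C$ large. Take $t_0$ from Lemma 4(a), and let $t\in[t_0,t_0+1)$. By (5), if $\xi(t+j\tau)$ lies in a nonterminal cell, then $\xi(t+(j+1)\tau)$ lies in one of its children. So $\xi(t+j\tau)\in S$ for some $j$. This holds for every $t$ in an interval of length $1\le\tau$, so $S$ is blocking. Apply Lemma 3 and let $s$ approach $s_L$. ∎

### C. The exact exponent for hyperbolic dynamics

A *basic set* is a compact, locally maximal, transitive hyperbolic set $H$ that contains no equilibrium and is not a single orbit. Its splitting is $E^u\oplus E^0\oplus E^s$, with $E^0=\mathbb Rf$. We call $H$ *conformal* if, for some continuous norms, $D\Phi_1(z)$ multiplies all lengths in $E^u$ by one factor $e^{a(z)}$ and all lengths in $E^s$ by one factor $e^{-b(z)}$. For $d=3$ both bundles are lines, so every basic set is conformal.

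**Assumption 2.** The set $\mathcal C$ is a finite disjoint union of *pieces*, each of which is a hyperbolic equilibrium, a hyperbolic periodic orbit, or a conformal basic set. It does not consist only of a sink at the origin.

Put $s(H)=0$ for an equilibrium and $s(H)=1$ for a periodic orbit. For a conformal basic set, put
$$s(H)=1+\sup_\mu\ h_\mu\Big(\frac1{\lambda^u_\mu}+\frac1{\lambda^s_\mu}\Big). \tag{6}$$
Here $\mu$ ranges over the ergodic invariant measures on $H$, $h_\mu$ is the entropy of $\Phi_1$, and $\lambda^u_\mu>0>-\lambda^s_\mu$ are the nonzero Lyapunov exponents. Basic sets have positive entropy, so the supremum may be restricted to $h_\mu>0$.

We use two standard facts.

**(P1)** *Variational principle* [18, Ch. 9]. Let $F$ be a homeomorphism of a compact metric space, and let $\psi$ be continuous. Suppose $h_\nu(F)\le\int\psi\,d\nu$ for all ergodic $\nu$. Then, for any $\delta,\eta>0$ and all large $N$, every $(N,\delta)$-separated set $\mathcal A$ satisfies
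$$\sum_{z\in\mathcal A}\exp\Big(-\sum_{i=0}^{N-1}\psi(F^iz)\Big)\le e^{\eta N}.$$

**(P2)** *Gibbs property at nonnegative pressure* [19], [20]. Let $\psi$ be Lipschitz on a basic set $H$. Suppose $h_\mu\ge\int\psi\,d\mu$ for some invariant measure $\mu$ on $H$. Then the equilibrium state $\nu$ of $-\psi$ satisfies, for all small $\delta$, all $x\in H$ and all compact intervals $J$,
$$\nu\{y:\ \|\Phi_ty-\Phi_tx\|\le\delta\text{ for all }t\in J\}\le C_\delta\exp\Big(-\int_J\psi(\Phi_tx)\,dt\Big).$$

The whole $\varepsilon$-neighborhood of a basic set can be too large to give the optimal bound. A location at resolution $\varepsilon$ is specified by a past and a future, and these may have different statistics. We show that every long chain passes a location where the two are suitably balanced, and that there are few such locations.

**Lemma 5.** *Let $H$ be a piece and let $s>s(H)$. There are a neighborhood $\mathcal U_H$ of $H$ and a constant $C_H$ with the following property. For every small $\varepsilon$, some closed set $S_H$ with $|S_H|\le\varepsilon^{d-s}$ meets every $\varepsilon$-chain in $\mathcal U_H$ having at least $C_H\log\frac1\varepsilon$ points.*

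*Proof.* Write $F=\Phi_1$, $d_0=\dim E^0\in\{0,1\}$, $\beta=s(H)-d_0$ and $n=\log\frac1\varepsilon$.

Choose continuous norms $|v|=\max(|v^u|,|v^0|,|v^s|)$ over $H$, and continuous functions $a,b>0$, such that
$$|DF(z)v^u|\ge e^{a(z)}|v^u|,\qquad|DF(z)v^0|=|v^0|,\qquad|DF(z)v^s|\le e^{-b(z)}|v^s|. \tag{7}$$
On $E^0$ we normalize $|f|=1$. For an equilibrium or a periodic orbit, we use adapted norms. For a basic set, we use conformal norms, so that (7) consists of equalities. Rescaling those norms replaces $a$ and $b$ by long Birkhoff averages, which are positive.

Fix $q\ge1$ with $1/q\le a,b\le q$, and fix a small $\eta>0$. In this proof $C$ does not depend on $\eta$, and $\varepsilon$ is small in terms of $\eta$.

*Step 1: cones.* There is $\delta>0$ with the following property. Let $z,z'\in H$, $x,y\in B(z;\delta)$ and $x',y'\in B(z';\delta)$. Suppose $\|x'-Fx\|,\|y'-Fy\|\le\varepsilon\le\delta$. Decompose $v=x-y$ at $z$ and $v'=x'-y'$ at $z'$. Then
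$$\begin{aligned}|v|=|v^u|\ge\varepsilon/\delta&\ \Longrightarrow\ |v'|=|v'^u|\ge e^{(1-\eta)a(z)}|v|,\\ |v'|=|v'^s|\ge\varepsilon/\delta&\ \Longrightarrow\ |v|=|v^s|\ge e^{(1-\eta)b(z)}|v'|.\end{aligned} \tag{8}$$
Indeed, in both cases $\varepsilon\le\delta\max(|v|,|v'|)$. So $z'=Fz+o(1)$ and $v'=DF(z)v+o(|v|)$, uniformly as $\delta\to0$. Now (8) follows from (7) and the continuity of the splitting and the norms.

*Step 2: coding.* For $p\in[0,1]$, put $\psi_p=\beta\,(p^2a+(1-p)^2b)$. We claim that $h_\nu(F)\le\int\psi_p\,d\nu$ for every $F$-ergodic $\nu$ on $H$.

For an equilibrium or a periodic orbit, both sides are zero. For a basic set, the measure $\int_0^1(\Phi_t)_*\nu\,dt$ is ergodic for the flow. It has entropy $h_\nu(F)$ and exponents $\lambda^u=\int a\,d\nu$ and $\lambda^s=\int b\,d\nu$. So (6) gives
$$h_\nu(F)\le\beta\,\frac{\lambda^u\lambda^s}{\lambda^u+\lambda^s}\le\beta\big(p^2\lambda^u+(1-p)^2\lambda^s\big),$$
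which is the claim.

Fix a finite $\eta$-dense set $P\subset[0,1]$. Choose $N$ and a maximal $(N,\delta/2)$-separated set $\mathcal A\subset H$ such that the conclusion of (P1) holds for every $\psi_p$ with $p\in P$.

Regard $z\in\mathcal A$ as a letter standing for the sequence $z,Fz,\dots,F^{N-1}z$. A word $w$ stands for the concatenation of these sequences. Write $a(w)$, $b(w)$ and $\psi_p(w)$ for the sums of these functions along it. Then
$$\sum_{w\in\mathcal A^l}e^{-\psi_p(w)}\le e^{\eta Nl}\qquad(p\in P,\ l\ge1). \tag{9}$$

A chain *follows* $w$ if its points are at distance less than $\delta$ from the corresponding points of $w$. By maximality of $\mathcal A$ and uniform continuity, we can choose $\mathcal U_H$ so that, for small $\varepsilon$, each $\varepsilon$-chain of $N$ points in $\mathcal U_H$ follows a letter. Longer chains then follow words.

*Step 3: selecting a time.* Let $j_0=\lceil2q^3n/(\eta N)\rceil$, and consider a word of $2j_0$ letters. Let $A_j$ and $B_j$ be the sums of $a$ and $b$ along its first $j$ letters. Choose $j\in\{0,\dots,2j_0\}$ maximizing
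$$B_j-\frac\eta n(A_j-A_{j_0})^2 .$$
Comparison with $j_0$ gives $|A_j-A_{j_0}|\le q^2n/\eta$, and hence $|j-j_0|N\le q^3n/\eta$. At least $qn$ points therefore remain on each side of the cut after letter $j$.

Let $w^+$ be the shortest subword starting at the cut with $a(w^+)\ge n$. Let $w^-$ be the shortest subword ending at the cut with $b(w^-)\ge n$. For small $\varepsilon$,
$$a(w^+),\ b(w^-)\in[n,(1+\eta)n]. \tag{10}$$

Put $\sigma=2\eta(A_j-A_{j_0})/n$. Comparing $j$ with the far ends of $w^+$ and $w^-$ gives
$$b(w^+)\le\sigma a(w^+)+\frac\eta na(w^+)^2,\qquad \sigma a(w^-)\le b(w^-)+\frac\eta na(w^-)^2 .$$
Let $u=a(w^-)/b(w^-)\in[q^{-2},q^2]$. Eliminating $\sigma$ yields $b(w^+)/a(w^+)\le1/u+C\eta$. Thus the word $w=w^-w^+$ satisfies
$$a(w)\le(1+u+C\eta)n,\qquad b(w)\le(1+1/u+C\eta)n.$$
For $p=1/(1+u)$ we have $p^2(1+u)+(1-p)^2(1+1/u)=1$. Rounding $p$, we obtain
$$\psi_p(w^-w^+)\le(\beta+C\eta)n\quad\text{for some }p\in P. \tag{11}$$

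*Step 4: counting.* Call a pair of words $(w^-,w^+)$ *admissible* if it satisfies (10) and (11). Such a pair has $l\le4qn/N$ letters in total. For given $l$ and $p$, (9) shows that at most $e^{(\beta+C\eta)n}e^{\eta Nl}$ words satisfy (11). There are at most $|P|(4qn)^2$ choices of $p$, $l$ and the cut. So there are at most $\varepsilon^{-\beta-C\eta}$ admissible pairs.

*Step 5: volume.* Fix an admissible pair, and consider the $\varepsilon$-chains that follow $w^-w^+$. Let $X$ be the set of their positions at the first point $z$ of $w^+$. For $x,y\in X$, decompose $v=x-y$ at $z$.

If $|v|=|v^u|\ge\varepsilon/\delta$, iterate the first line of (8) along $w^+$. The two chains stay within $2\delta$ of each other, so $e^{(1-\eta)(n-q)}|v|\le C\delta$. If $|v|=|v^s|\ge\varepsilon/\delta$, the second line of (8), iterated backward along $w^-$, gives the same bound. In all cases, therefore,
$$|v|\le\max(r,|v^0|),\qquad r=\varepsilon^{1-2\eta}.$$
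Slicing $X$ according to its $E^0$ coordinate divides it into $O(r^{-d_0})$ sets of diameter $O(r)$. Hence $|\overline X|\le Cr^{d-d_0}$.

Let $S_H$ be the union of the sets $\overline X$ over all admissible pairs. Then $|S_H|\le\varepsilon^{d-d_0-\beta-C\eta}$, which is at most $\varepsilon^{d-s}$ if $\eta$ is small. By Steps 2 and 3, $S_H$ meets every $\varepsilon$-chain of $2j_0N$ points in $\mathcal U_H$. For fixed $\eta$, this number of points is $O(n)$. ∎

The correlation dimension of a measure can be smaller than the value of Young's formula. For the matching lower bound we therefore pass to a more evenly spread measure.

**Lemma 6.** *If $H$ is a conformal basic set and $s<s(H)$, then some invariant measure $\nu$ on $H$ has $\dim_2\nu\ge s$.*

*Proof.* By (6), we can choose an ergodic $\mu$ on $H$, a number $0<h'<h_\mu$, and $\eta>0$ such that $1+s_++s_-\ge s$, where
$$s_+=\frac{h'}{\lambda^u_\mu+\eta},\qquad s_-=\frac{h'}{\lambda^s_\mu+\eta}.$$

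Let $a_\pm(x)=\eta+N^{-1}\log\|D\Phi_{\pm N}(x)\|$. These functions are positive on $H$ for large $N$. As $N\to\infty$, both $s_+a_+$ and $s_-a_-$ converge to $h'$, boundedly and $\mu$-a.e. We may therefore fix $N$ and a Lipschitz function $\psi$ with
$$\psi\ge\max(s_+a_+,\,s_-a_-),\qquad\int\psi\,d\mu<h_\mu .$$
Let $\nu$ be the measure given by (P2).

Take $\delta$ so small that (P2) applies and
$$\|\Phi_{\pm N}y-\Phi_{\pm N}x\|\le e^{Na_\pm(x)}\|y-x\|\qquad(x\in H,\ \|y-x\|\le\delta).$$
For $x\in H$ and $y\ne x$, the function $u(t)=\log\|\Phi_ty-\Phi_tx\|$ is $L$-Lipschitz. Whenever $u(t)\le\log\delta$, we have $u(t+N)-u(t)\le Na_+(\Phi_tx)$. If $u\le\log\delta$ on $[0,T]$, integration gives
$$u(T)-u(0)\le LN+\int_0^Ta_+(\Phi_tx)\,dt .$$
The same holds backward in time with $a_-$.

For small $r$, define $T_\pm$ by
$$\int_0^{T_\pm}a_\pm(\Phi_{\pm t}x)\,dt=\log\frac\delta{2r}-LN.$$
By continuity, every orbit starting in $Q=B(x;r)\cap H$ stays within $\delta/2$ of the orbit of $x$ during $J=[-T_-,T_+]$. For this $J$, the set in (P2) has measure at most $Cr^{s_++s_-}$.

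Since $f$ has no zero on $H$, there are $c,t_1>0$ with $ct\le\|\Phi_ty-y\|\le\delta/2$ for $y\in H$ and $0\le t\le t_1$. The sets $\Phi_tQ$, for $t\in(3r/c)\mathbb Z\cap[0,t_1]$, are thus disjoint. They have equal measure, and they all lie in the set in (P2). Hence $\nu(B(x;r))\le Cr^{1+s_++s_-}$, uniformly in $x\in H$. Integrating in $x$ proves the lemma. ∎

**Theorem 3.** *Under Assumptions 1 and 2,*
$$\lim_{\Lambda\to\infty}\frac{\log R(\Lambda)}{\log\Lambda}=-(d-s_*),\qquad s_*=\max_Hs(H),$$
*where $H$ ranges over the pieces of $\mathcal C$.*

*Proof.* Let $s_0=\max_Hs(H)$. Point masses have correlation dimension $0$, and the invariant measure on a periodic orbit has correlation dimension $1$. With Lemma 6, this gives $s_*\ge s_0$.

We also have $R(\Lambda)\ge\Lambda^{-(d-s_*)-o(1)}$. This follows from Theorem 2 if $\mathcal C\ne\{0\}$. If $\mathcal C=\{0\}$, then $s_*=0$ and it follows from Lemma 2(b).

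Now fix $s>s_0$. Take open neighborhoods $\mathcal U_H$ from Lemma 5. The pieces are disjoint, compact and invariant, so we may shrink these neighborhoods until a sufficiently fine chain cannot step from one to another. Let $S$ be the union of the sets $S_H$ for the tolerance $e^L\varepsilon$.

Let $\xi$ have defect at most $\varepsilon$ and duration $C\log\frac1\varepsilon$, and let $t\in[0,1)$. By (5), the points $\xi(t+k)$ form an $e^L\varepsilon$-chain. By Lemma 4(b), at most $N_0$ of them lie outside $\bigcup_H\mathcal U_H$. If $C$ is large, the chain therefore has a run inside a single $\mathcal U_H$ that is long enough for Lemma 5. So the chain meets $S$. This holds for every $t\in[0,1)$, and hence $S$ is blocking.

Since $|S|=O(\varepsilon^{d-s})$ and $s>s_0$ was arbitrary, Lemma 3 gives $R(\Lambda)\le\Lambda^{-(d-s_0)+o(1)}$. Comparison with the lower bound yields $s_*=s_0$ and the stated limit. ∎

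### D. Network size

The upper bounds above put no limit on the number of parameters. For volume-contracting polynomial systems, few parameters are needed to make the risk small.

**Theorem 4.** *Suppose that $f$ is polynomial near $\Omega$ and that $\operatorname{div}f<0$ on $\Omega$. There are $C,c>0$ such that, for every large integer $T$, some Lyapunov-Net with at most $T^C$ parameters, all in $[-1,1]$, has risk at most $e^{-cT}$. Its integrand in (2) vanishes outside a set of relative volume $e^{-cT}$.*

*Proof.* The network approximates the time that a backward orbit takes to leave a cube slightly larger than $\Omega$.

Fix a closed cube $\Omega'$ with $\Omega\subset\operatorname{int}\Omega'$, and a bounded neighborhood $\Omega''$ of $\Omega'$ on which $f$ is polynomial and $\operatorname{div}f\le-\kappa<0$. Let $\chi$ be a product of univariate $C^1$ quadratic splines, with $0\le\chi\le1$, $\chi=1$ on $\Omega$, and $\chi=0$ outside $\Omega'$. Put $\tau=T^{-2}$ and $N=T^3$.

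*Backward flow.* Let $P(x)$ be the degree-$T$ Taylor polynomial of $t\mapsto\Phi_t(x)$, evaluated at $t=-\tau$. Near $\Omega'$ this is a polynomial of degree $O(T)$ in $x$, and we use that polynomial on all of $\mathbb R^d$. Cauchy's estimates give $\|P-\Phi_{-\tau}\|_{C^1(\Omega')}\le(C\tau)^T$.

For $x\in\Omega$ and $0\le k\le N$, let $y_k$ be the $k$-th iterate of $x$ under $P$, and put
$$u_k(x)=k\tau+T\chi(y_k).$$
Let $k_0$ be the first index with $\chi(y_{k_0})=0$, or $N$ if there is none. For $k\le k_0$, the discrete Gronwall inequality shows that $y_k$ and $Dy_k$ are within $e^{CT}(C\tau)^T\le T^{-T}$ of $\Phi_{-k\tau}(x)$ and $D\Phi_{-k\tau}(x)$.

Write $\zeta(t)=\chi(\Phi_{-t}x)$. Its derivative is bounded and Lipschitz, uniformly in $x$. Uniformly for $k\le k_0$,
$$u_k=k\tau+T\zeta(k\tau)+o(\tau),\qquad Du_k\cdot f=-T\zeta'(k\tau)+o(1). \tag{12}$$

*Smoothed minimum.* With $\eta=\tau^2/(2N)$, define
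$$H_\eta(t)=\frac{(t+\eta)_+^2-(t-\eta)_+^2}{2\eta}-t,\qquad\operatorname{smin}(y,z)=\frac{y+z-H_\eta(y-z)}2 .$$
Then $\min-\eta/4\le\operatorname{smin}\le\min$. The two partial derivatives of $\operatorname{smin}$ are nonnegative and sum to $1$. An argument has a positive partial derivative only if it is within $2\eta$ of the output.

Let $u$ result from combining $u_0,\dots,u_N$ successively with $\operatorname{smin}$. Then $-1\le u\le u_0=T$ on $\Omega$. Moreover, $Du$ is a convex combination of the $Du_k$ over the *active* indices, meaning those with $u_k\le\min_ju_j+\tau^2$.

*Orbital derivative.* If $k>k_0$, then $u_k\ge u_{k_0}+\tau$, so $k$ is not active. Thus (12) gives $|Du\cdot f|\le CT$ on $\Omega$.

Suppose $k_0\tau\le T/2$. Then $k=0$ is not active either, and each active $k$ satisfies $u_k\le u_{k-1}+\tau^2$. By (12) and $T\tau\to0$, this implies $-T\zeta'(k\tau)\ge1-o(1)$. Hence $Du\cdot f\ge1/2$.

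The remaining points of $\Omega$ have backward orbits in $\Omega''$ for time $T/2$. By Liouville's formula, they occupy volume at most $|\Omega''|e^{-\kappa T/2}$.

*The network.* Put
$$\phi=2G\,\big(1-\chi(2^Tx)\big)(T-u).$$
Then $\phi\ge0$ on $\Omega$ and $\phi(0)=0$. Since $\|f(x)\|\le L\|x\|$, we have $|D\phi\cdot f|\le CT$. Outside a set of volume $C(e^{-\kappa T/2}+2^{-dT})$, we have $D\phi\cdot f\le-G$. This proves the bounds on the risk and on the volume.

The formula for $\phi$ uses $T^{O(1)}$ sums, products and RePU operations. Its constants have magnitude at most $\exp(T^{O(1)})$, so repeated doubling produces them from weights in $[-1,1]$. Carrying values between layers by exact identity maps costs a further polynomial factor. ∎

For these networks, the empirical risk on $n$ independent uniform samples is exactly zero with probability at least $1-ne^{-cT}$.

### E. Application to control

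The control risk of [1] is (2) for the closed loop $f(x,u(x))$, minimized jointly over the Lyapunov-Net and the feedback network. By Theorem 1, its infimum is zero as soon as one feedback preserves the equilibrium and makes the divergence negative. Stabilizability is not required. For example, the plant $x_1'=x_1$, $x_2'=u$ cannot be stabilized, but the feedback $u=-2x_2$ gives infimum zero.

A stopping tolerance becomes meaningful once it is tied to $\Lambda$. Since $C_\mu\le1$, Lemma 2(a) shows that
$$\ell(V_\theta)<(\gamma m_0/2)^{d+2}M^{-d}$$
forces $\int\|x\|\,d\mu<m_0$ for every invariant measure of the closed loop. The power $d$ of $M$ cannot be lowered. To see this, apply Theorem 3 to a system whose chain recurrent set consists of two hyperbolic equilibria.

## IV. EXAMPLES

The following values are derived analytically. Coordinates are rescaled where necessary, so that the invariant sets mentioned lie in $\Omega$.

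*a) Center and focus.* For $f=(-x_2,x_1)$, the space $\mathcal I$ consists of the radial functions supported in the unit disk. Theorem 1 gives $R(\infty)=\pi\gamma^2/8$. Adding $\eta x$ to $f$, for any $\eta>0$, makes the origin repelling, and Theorem 3 gives $R(\Lambda)=\Lambda^{-2+o(1)}$. The risk thus ranks the unstable focus above the Lyapunov-stable center.

*b) Pendulum and limit cycle.* Take the damped inverted pendulum of [1] with the control switched off, on a box containing a hanging position. The energy decreases strictly along nonconstant orbits, so $\mathcal C$ is a finite set of hyperbolic equilibria. Hence $R(\Lambda)=\Lambda^{-2+o(1)}$. For the van der Pol oscillator, the limit cycle gives $R(\Lambda)=\Lambda^{-1+o(1)}$.

*c) Lorenz system.* At the classical parameters, the global attractor has Lyapunov dimension $2.401\ldots$ [21]. Theorem 2 gives $R(\Lambda)\le\Lambda^{-0.59}$ for large $\Lambda$, and Theorem 4 applies. Assumption 2 fails here, and we do not determine the exact exponent.

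*d) Measures versus sets.* Let $d=3$, and suppose that Assumption 2 holds with one basic set $H$. Let $H$ be the suspension of an affine horseshoe whose two branches have derivatives $\operatorname{diag}(3,1/9)$ and $\operatorname{diag}(9,1/3)$, up to signs. Its Hausdorff and box dimensions are
$$1+2\log_3\tfrac{1+\sqrt5}2=1.876\ldots$$

Consider a measure that uses the second branch with frequency $\frac12+u$. Per return, its exponents have magnitudes $(\frac32\pm u)\log3$, and its entropy is at most $\log2-2u^2$. So the supremum in (6) is attained by the symmetric Bernoulli measure, and
$$s_*=1+\tfrac43\log_32=1.841\ldots$$
The risk decays with exponent $1.158\ldots$, whereas the codimension of $H$ is $1.123\ldots$.

*e) A degenerate equilibrium.* For $d=1$ and $f(x)=-x(x-\frac12)^2$, we have $s_*=0$. On the interval $|x-\frac12|\le c\Lambda^{-1/2}$, every admissible network has $DV_\theta\cdot f+\gamma|x|\ge\gamma/4$. Hence $R(\Lambda)\ge c\Lambda^{-1/2}$, and hyperbolicity cannot be dropped from Theorem 3.

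## V. CONCLUSIONS

The infimum of the Lyapunov-Net risk is positive exactly when the flow has a square-integrable invariant density. Other invariant measures affect only how fast the risk can decay as the Lipschitz bound grows. Under Assumption 2, the decay exponent is the state dimension minus the supremum of the dimensions of the invariant measures. For nonconformal or nonhyperbolic dynamics we have only the bounds of Theorem 2. Our results concern the best available networks, and we have not studied whether gradient training finds them.
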